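# A Short Proof of the Prediction Bound for Reward-Filtered Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of A. Zhou (2024), in which features are selected by a thresholded LASSO on rewards and the $q$ function is then fitted by least squares on those features. We derive the support guarantees from one stationarity inequality, and the prediction guarantee from Pythagoras' theorem and one exponential moment. The proof imports no regression theorem, and it lowers the leading constant from $1872$ to $16$. The printed prediction bound leaves out a bias term, which vanishes under a support inclusion hypothesis made in the original proof. We identify this term exactly and show by example that it cannot be dropped.

## 1 Introduction

Offline data often record many state variables that have no bearing on decisions. A. Zhou (2024) proposes to discard them by examining rewards alone. A thresholded LASSO on rewards selects a set $\mathcal I$ of the $d$ features, and the Bellman target is regressed on $\mathcal I$. Theorem 1 of that paper makes two claims. First, $\mathcal I$ is small and contains every strong reward coordinate. Second, with high probability the fitted $q$ coefficient satisfies

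$$
\frac1n\|X\hat\theta-X\theta^*\|_2^2\le R(\mathcal I):=\frac{4\sigma_q^2}{n}\Big(|\mathcal I|\big(1+468\log(2d)\big)+2\big(1+2\sqrt{|\mathcal I|}\big)\Big). \tag{1}
$$

The original proof imports the first claim from S. Zhou (2010). For the second, it compares the $q$ regression with a refitted reward regression, and that regression with the initial LASSO. The resulting terms call for a random-design least squares theorem, a further LASSO analysis, and a minimax bound over sparse vectors.

Our contribution is a proof of both claims from two short lemmas, proved in full. Least squares on $\mathcal I$ is an orthogonal projection, so its error equals the omitted signal plus the projected noise. The noise can be bounded for all subsets at once, which removes any need to compare the regressions.

One qualification is necessary: **inequality (1) is false in the generality in which it is printed.** Its derivation (A. Zhou, 2024, Theorem 3) assumes that $\mathcal I$ contains the whole relevant support, while the first claim supplies only the strong coordinates. We prove a bound that needs no inclusion hypothesis and that gives (1) whenever inclusion holds. Proposition 1 shows that (1) can fail otherwise.

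## 2 Preliminaries

Consider a finite-horizon Markov decision process (MDP) with discount factor $\gamma$ and features $\phi(s,a)\in\mathbb R^d$, where $d\ge2$. We observe $n$ independent trajectories and fix one timestep. Let $X\in\mathbb R^{n\times d}$ hold the features at that timestep and $r\in\mathbb R^n$ the rewards. The Bellman targets are $y_i=r_i+\gamma v(s_i')$, where $s_i'$ is the next state and $v$ is a fixed continuation value.

**Assumption 1 (Linear MDP).** The mean reward is $\beta\cdot\phi(s,a)$ with $\beta\ne0$, and the transition law is $\mu(\cdot)\cdot\phi(s,a)$ for a vector $\mu$ of signed measures.

With $\theta^*=\beta+\gamma\int v\,d\mu$, this gives two regressions on one design:

$$
r=X\beta+\epsilon,\qquad y=X\theta^*+\xi. \tag{2}
$$

The noise is subgaussian: for every $f\in\mathbb R^n$,

$$
\mathbb E[e^{f\cdot\epsilon}\mid X]\le e^{\sigma^2\|f\|_2^2/2},\qquad 
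\mathbb E[e^{f\cdot\xi}\mid X]\le e^{\sigma_q^2\|f\|_2^2/2}.
$$

The vectors $\epsilon$ and $\xi$ may be arbitrarily dependent.

**Notation.** On $\mathbb R^n$, write $\langle f,g\rangle_n=f\cdot g/n$, with norm $\|\cdot\|_n$. For $J\subseteq[d]$, the vector $h_J$ agrees with $h$ on $J$ and is zero elsewhere. The matrix $P_J$ is the orthogonal projection onto the span of the columns of $X$ indexed by $J$.

## 3 Related work

**Sparsity in offline reinforcement learning.** Hao et al. (2021) apply the LASSO to Bellman targets directly. The estimator and theorem studied here are due to A. Zhou (2024), and we know of no other proof of that theorem. Cao and Zhou (2024) use thresholded LASSO for a different estimand, the difference of $q$ functions.

**Thresholded LASSO.** The support guarantee and its constants come from S. Zhou (2010, Theorems 5.1 and 6.3), under the restricted eigenvalue condition of Bickel et al. (2009). A variant of the underlying LASSO bound with cone constant $4$ appears in S. Zhou et al. (2011). Our Lemma 1 condenses this line of argument, and keeps its truncation of $\beta$ and its split according to a cone condition. Its restricted orthogonality step goes back to Candès and Tao (2007). We replace their decomposition into blocks by a maximization over a polytope, in the spirit of Cai and Zhang (2014). Arguing from stationarity is also standard; see Koltchinskii et al. (2011).

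**Least squares after selection.** The projection identity is classical. See S. Zhou (2010, Section 1.5), and Belloni and Chernozhukov (2013) for refitting after data-dependent selection. Lemma 2 combines the Gaussian averaging used by Hsu et al. (2012) with a weighted sum over models, as in Birgé and Massart (2001).

**Our work.** These tools are known. Our point is that they suffice. The main saving is in the prediction bound, which no longer needs the auxiliary reward regression, the second LASSO analysis, any eigenvalue condition, or the theorems of Hsu et al. (2011) and Raskutti et al. (2011). The argument also accounts for the dependence of $\mathcal I$ on $\xi$, which a bound for one fixed subset does not.

## 4 Structure

Let $\rho\subseteq[d]$ index the reward-relevant component.

**Assumption 2 (Reward-relevant component).** The mean reward and the law of the next relevant component $(s')^\rho$ depend on $(s,a)$ only through $(s^\rho,a)$.

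We follow the original convention that state coordinates and features are indexed together. Thus a linear function of $\phi$ that depends only on $(s^\rho,a)$ has coefficients supported on $\rho$. In particular, $\operatorname{supp}\beta\subseteq\rho$.

We take $v$ to be a function of $s^\rho$. Its Bellman backup is then a function of $(s^\rho,a)$, so $\operatorname{supp}\theta^*\subseteq\rho$. Maximizing over actions and inducting backward shows that the optimal value functions are of this kind.

The original theorem also assumes that transitions are time-homogeneous, and that the two blocks of the next state are independent given the current state and action. We need neither assumption.

## 5 Method

Given a penalty $\lambda_n$ and a threshold $\tau_0$, one step of reward-filtered estimation is as follows.

1. Choose any $\hat\beta\in\arg\min_{\beta'}\ \tfrac12\|r-X\beta'\|_n^2+\lambda_n\|\beta'\|_1$.
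2. Select $\mathcal I=\{j:|\hat\beta_j|\ge\tau_0\}$.
3. Choose any $\hat\theta\in\arg\min\{\|y-X\theta\|_n^2:\operatorname{supp}\theta\subseteq\mathcal I\}$.

The signal omitted by the selection is

$$
B(\mathcal I):=\|X\theta^*-P_{\mathcal I}X\theta^*\|_n^2=\min_{\operatorname{supp}\theta\subseteq\mathcal I}\|X\theta-X\theta^*\|_n^2 .
$$

It is zero when $\rho\subseteq\mathcal I$.

## 6 Analysis

### 6.1 Preliminaries: constants and conditions

Put $\lambda=\sqrt{2\log(d)/n}$. Fix $\alpha\ge0$ and $b\ge2\sqrt{1+\alpha}$, and define

$$
\mathcal E_\alpha=\big\{\|X^\top\epsilon/n\|_\infty\le\sqrt{1+\alpha}\,\lambda\sigma\big\}.
$$

If the columns of $X$ have Euclidean norm at most $\sqrt n$, a union bound gives $\mathbb P(\mathcal E_\alpha^c)\le2d^{-\alpha}$. For Gaussian noise it gives $d^{-\alpha}/\sqrt{\pi\log d}$.

Let $\rho_0$ be the least integer with

$$
\sum_j\min(\beta_j^2,\lambda^2\sigma^2)\le\rho_0\lambda^2\sigma^2. \tag{3}
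$$

Let $\mathcal T_0$ index the $\rho_0$ entries of $\beta$ that are largest in magnitude. The *strong* coordinates are $\tilde\rho_0=\{j:|\beta_j|>\lambda\sigma\}$, and the other coordinates of $\rho$ are *weak*. From (3) we have $|\tilde\rho_0|\le\rho_0\le|\operatorname{supp}\beta|$, and

$$
\tilde\rho_0\subseteq\mathcal T_0\subseteq\rho,\qquad 
\|\beta_{\mathcal T_0^c}\|_2^2\le\|\beta_{\rho\setminus\tilde\rho_0}\|_2^2\le\rho_0\lambda^2\sigma^2. \tag{4}
$$

Write $\Lambda_{\min}(k)$ and $\Lambda_{\max}(k)$ for the extreme values of $\|Xh\|_n^2$ over $k$-sparse unit vectors, with $\Lambda_{\max}(0)=0$. Set

$$
\Lambda=\Lambda_{\max}(|\rho|-\rho_0),\qquad m=\Lambda_{\min}(2\rho_0).
$$

Let $\vartheta$ be the least constant such that $|\langle Xh,Xh'\rangle_n|\le\vartheta\|h\|_2\|h'\|_2$ whenever $h$ and $h'$ have disjoint supports of sizes at most $2\rho_0$ and $\rho_0$.

**Assumption 3 (Restricted eigenvalues).** We have $m>0$. Moreover, for some $K<\infty$, the bound $\|h_J\|_2\le K\|Xh\|_n$ holds whenever $|J|\le\rho_0$ and $\|h_{J^c}\|_1\le4\|h_J\|_1$.

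Both constants used in the original paper, $\kappa(\rho_0,4)$ and $\kappa(\rho_0,6)$, are admissible values of $K$. We keep that paper's definitions

$$
D_0=\max\Big\{(\sqrt2+1)\sqrt{\frac{\Lambda}{m}}+\frac{\vartheta\Lambda}{m},\ \ \sqrt2K\big(2\sqrt\Lambda+3bK\big)\Big\},\qquad 
D_1=\frac{2\Lambda}{b}+\frac{9bK^2}{2}.
$$

**Assumption 4 (Beta-min on strong coordinates).** Every $j\in\tilde\rho_0$ satisfies $|\beta_j|\ge D_0\lambda\sigma\sqrt{\rho_0}+\tau_0$.

### 6.2 Prediction error

**Theorem 1 (Support recovery and prediction error).** Consider the model (2), with $\beta$ and $\theta^*$ supported on $\rho$.

**(a)** Let $\lambda_n=b\lambda\sigma$ and $\tau_0\ge D_1\lambda\sigma$, and suppose Assumptions 3 and 4 hold. Then on $\mathcal E_\alpha$,

$$
\tilde\rho_0\subseteq\mathcal I,\qquad|\mathcal I\cap\mathcal T_0^c|\le\rho_0,\qquad|\mathcal I|\le2\rho_0 .
$$

**(b)** For any design, any data-dependent set $\mathcal I$, and any $\delta\in(0,1)$, with probability at least $1-\delta$,

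$$
\|X\hat\theta-X\theta^*\|_n^2\le B(\mathcal I)+\frac{4\sigma_q^2}{n}\Big(|\mathcal I|\log(2d)+\log\frac e\delta\Big).
$$

The left side is never smaller than $B(\mathcal I)$.

**(c)** In the setting of (b), with probability at least $1-(2d)^{-2}$,

$$
\|X\hat\theta-X\theta^*\|_n^2\le B(\mathcal I)+\frac{16\sigma_q^2|\mathcal I|\log(2d)}{n}\le B(\mathcal I)+\frac{R(\mathcal I)}{100}.
$$

In particular, on this event (1) holds whenever $\rho\subseteq\mathcal I$.

The theorem determines when (1) is true, to within one percent. On the event in (c), it holds if $B(\mathcal I)\le0.99R(\mathcal I)$. It always fails if $B(\mathcal I)>R(\mathcal I)$. Appendix A compares the tuning in (a) with the printed statement.

**Corollary 1 (Weak coordinates).** Under the conditions of (a), on the intersection of $\mathcal E_\alpha$ with the event in (c),

$$
\|X\hat\theta-X\theta^*\|_n^2\le\Lambda_{\max}(|\rho|)\,\|\theta^*_{\rho\setminus\tilde\rho_0}\|_2^2+\frac{32\sigma_q^2\rho_0\log(2d)}{n}.
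$$

If $\theta^*$ vanishes on the weak coordinates, for instance because there are none, then (1) holds. If $|\theta_j^*|\le L|\beta_j|$ on the weak coordinates, the first term is at most $2L^2\Lambda_{\max}(|\rho|)\sigma^2\rho_0\log(d)/n$.

Some condition on the weak coordinates is unavoidable, because a variable can have little effect on the current reward and a large effect on the next one.

**Proposition 1 (The bias term is necessary).** Fix $d\ge4$, $\gamma\in(0,1)$, $\sigma>0$, and $\alpha,b$ as above. Take $\lambda_n=b\lambda\sigma$ and $\tau_0=C\lambda\sigma$ for any fixed $C\ge9b$. There is a sequence of two-step MDPs, indexed by $n$, with $\rho=\operatorname{supp}\beta$, that satisfy Assumptions 1 and 2 and both further assumptions of Section 4. With probability at least $1-2d^{-\alpha}-o(1)$, Assumptions 3 and 4 hold and

$$
\|X\hat\theta-X\theta^*\|_n^2\ge\gamma^2/2,\qquad\text{whereas}\qquad R(\mathcal I)=O(1/n).
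$$

All proofs are in Appendix B. Our results concern one regression step, and we make no claim about the separate policy-value bound of A. Zhou (2024, Theorem 2).

## References

- A. Belloni and V. Chernozhukov (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19.
- P. Bickel, Y. Ritov and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
- L. Birgé and P. Massart (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.
- T. Cai and A. Zhang (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory* 60.
- E. Candès and T. Tao (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.
- D. Cao and A. Zhou (2024). Decision-centered abstractions via orthogonal estimation of difference-of-Q functions. arXiv:2406.08697.
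- B. Hao, Y. Duan, T. Lattimore, C. Szepesvári and M. Wang (2021). Sparse feature selection makes batch reinforcement learning more sample efficient. *ICML*.
- D. Hsu, S. Kakade and T. Zhang (2011). Random design analysis of ridge regression. arXiv:1106.2363.
- D. Hsu, S. Kakade and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- V. Koltchinskii, K. Lounici and A. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.
- G. Raskutti, M. Wainwright and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.
- A. Zhou (2024). Reward-relevance-filtered linear offline reinforcement learning. *AISTATS*, PMLR 238, 3025–3033. arXiv:2401.12934.
- S. Zhou (2010). Thresholded Lasso for high dimensional variable selection and statistical estimation. arXiv:1002.1583.
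- S. Zhou, P. Rütimann, M. Xu and P. Bühlmann (2011). High-dimensional covariance estimation based on Gaussian graphical models. *J. Mach. Learn. Res.* 12.

## Appendix A. Further discussion

The printed theorem and its appendix state the tuning conditions differently. We follow the appendix and the work of S. Zhou (2010) that it invokes. Nothing in this section is needed for the proofs.

**The threshold.** The printed statement bounds $\tau_0$ only from below, by $\breve D_1\lambda\sigma$ with $\breve D_1\ge D_1$. A large enough threshold selects nothing, so $\tau_0$ must be tied to the signal strength. With $\tau_0=\breve D_1\lambda\sigma$, Assumption 4 is exactly the beta-min condition of the original appendix.

**The penalty.** Our calibration is that of S. Zhou, and it gives $\lambda_n\ge2\|X^\top\epsilon/n\|_\infty$ on $\mathcal E_\alpha$. The printed statement omits the factor $2$, and the support claim can then fail.

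To see this, let $d=100$, $\rho=\{1\}$, and $X^\top X/n=G=\mathrm{Id}-(1-\eta)\mathbf 1\mathbf 1^\top/d$ with $0<\eta<1$. If $\|h\|_1\le7|h_j|$, then $h^\top Gh\ge0.51h_j^2$. So $K=\sqrt2$ is admissible even for cone constant $6$. Since $\Lambda=0$, the constants $D_0$ and $D_1$ do not depend on $\eta$.

Take $\lambda_n=2\lambda\sigma$ and a noise vector with $X^\top\epsilon/n=-\lambda_n\mathbf 1$, which lies in $\mathcal E_3$. For large $\beta_1$, the vector $\hat\beta=\beta-2\lambda_nG^{-1}e_1$ satisfies the stationarity conditions with signs $(+,-,\dots,-)$. Its last $99$ entries equal $-2\lambda_n(\eta^{-1}-1)/d$. Choosing $\eta$ small and then $\beta_1$ large gives $|\mathcal I|=100$, although $\rho_0=1$.

**The noise level.** We take $\sigma_q$ to be the subgaussian parameter of the whole target noise. If it instead bounds the reward noise and the continuation noise separately, their sum is $2\sigma_q$-subgaussian. The term $R(\mathcal I)/100$ in Theorem 1(c) then becomes $R(\mathcal I)/25$, which still gives (1) under inclusion.

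## Appendix B. Proofs

### B.1 Intermediate results

**Lemma 1 (Initial LASSO).** Suppose Assumption 3 holds and $\lambda_n=b\lambda\sigma$. On $\mathcal E_\alpha$,

$$
\|(\hat\beta-\beta)_{\mathcal T_0}\|_2\le D_0\lambda\sigma\sqrt{\rho_0},\qquad\|\hat\beta_{\mathcal T_0^c}\|_1\le D_1\lambda\sigma\rho_0 .
$$

*Proof.* After dividing $r,\beta,\epsilon,\hat\beta$ and $\lambda_n$ by $\lambda\sigma$, we may assume $\lambda\sigma=1$. Write $k=\rho_0$ and

$$
h=\hat\beta-\beta_{\mathcal T_0},\qquad x=\|Xh\|_n,\qquad u=\|h_{\mathcal T_0}\|_1,\qquad w=\|h_{\mathcal T_0^c}\|_1=\|\hat\beta_{\mathcal T_0^c}\|_1 .
$$

Stationarity of the LASSO says that

$$
X^\top(\epsilon+X\beta_{\mathcal T_0^c}-Xh)/n=bz,\qquad\text{where }\|z\|_\infty\le1\text{ and }z_j\hat\beta_j=|\hat\beta_j|\text{ for all }j.
$$

Take the inner product with $h$. We have $z\cdot h\ge w-u$ and $\|X^\top\epsilon/n\|_\infty\le b/2$, and (4) gives $\|X\beta_{\mathcal T_0^c}\|_n\le\sqrt{\Lambda k}$. Hence

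$$
x^2+\tfrac b2w\le\sqrt{\Lambda k}\,x+\tfrac{3b}2u. \tag{5}
$$

*Suppose $w\le4u$.* Assumption 3 gives $\|h_{\mathcal T_0}\|_2\le Kx$, so $u\le K\sqrt k\,x$. With $M=\sqrt k(\sqrt\Lambda+\tfrac32bK)$, inequality (5) yields $\tfrac b2w\le x(M-x)$. Therefore $x\le M$, and

$$
\|h_{\mathcal T_0}\|_2\le KM\le D_0\sqrt k,\qquad w\le\frac{M^2}{2b}\le k\Big(\frac\Lambda b+\frac{9bK^2}4\Big)\le D_1k .
$$

*Suppose $w>4u$.* Now (5) yields $\tfrac b8w\le x(\sqrt{\Lambda k}-x)$. Therefore $x\le\sqrt{\Lambda k}$ and $w\le2\Lambda k/b\le D_1k$. It remains to bound $\|h_{\mathcal T_0}\|_2$.

Since $b\ge2$, we have $0<w\le\Lambda k$. So $U=\mathcal T_0\cup\{j:|h_j|>\Lambda\}$ has at most $2k$ elements, and $\|h_U\|_2\le\|Xh_U\|_n/\sqrt m$.

The vector $h_{U^c}$ lies in the set of vectors supported on $U^c$ with $\ell_\infty$ norm at most $\Lambda$ and $\ell_1$ norm at most $\Lambda k$. A linear functional on this set is maximized by placing $\pm\Lambda$ on its $k$ coefficients of largest magnitude, or on all of them if there are fewer. That maximizer is $k$-sparse and has Euclidean norm at most $\Lambda\sqrt k$. By the definition of $\vartheta$, it follows that $-\langle Xh_U,Xh_{U^c}\rangle_n\le\vartheta\Lambda\sqrt k\,\|h_U\|_2$. Thus

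$$
\|Xh_U\|_n^2=\langle Xh_U,Xh\rangle_n-\langle Xh_U,Xh_{U^c}\rangle_n\le\|Xh_U\|_n\Big(\sqrt{\Lambda k}+\vartheta\Lambda\sqrt{k/m}\Big),
$$

and so

$$
\|h_{\mathcal T_0}\|_2\le\frac{\|Xh_U\|_n}{\sqrt m}\le\sqrt k\Big(\sqrt{\frac\Lambda m}+\frac{\vartheta\Lambda}m\Big)\le D_0\sqrt k.\qquad\square
$$

**Lemma 2 (Projected noise on all subsets).** With probability at least $1-\delta$, every $J\subseteq[d]$ satisfies

$$
\|P_J\xi\|_2^2\le4\sigma_q^2\big(|J|\log(2d)+\log(e/\delta)\big).
$$

*Proof.* Condition on $X$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$ independent of $\xi$. Averaging $\exp\big(P_Jg\cdot\xi/(\sqrt2\sigma_q)\big)$ in the two possible orders gives

$$
\mathbb E\,e^{\|P_J\xi\|_2^2/(4\sigma_q^2)}\le\mathbb E\,e^{\|P_Jg\|_2^2/4}=2^{\operatorname{rank}(P_J)/2}\le2^{|J|}.
$$

Consequently,

$$
\mathbb E\sum_{J\subseteq[d]}(2d)^{-|J|}e^{\|P_J\xi\|_2^2/(4\sigma_q^2)}\le\sum_{J\subseteq[d]}d^{-|J|}=(1+1/d)^d\le e .
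$$

By Markov's inequality, with probability at least $1-\delta$ the sum is at most $e/\delta$, and then so is each term. Take logarithms. $\square$

### B.2 Proofs of main results

*Proof of Theorem 1.* (a) For $j\in\tilde\rho_0\subseteq\mathcal T_0$, Lemma 1 and Assumption 4 give $|\hat\beta_j|\ge|\beta_j|-D_0\lambda\sigma\sqrt{\rho_0}\ge\tau_0$. So $j\in\mathcal I$. Lemma 1 also gives $|\mathcal I\cap\mathcal T_0^c|\le\|\hat\beta_{\mathcal T_0^c}\|_1/\tau_0\le\rho_0$. Since $|\mathcal T_0|=\rho_0$, we get $|\mathcal I|\le2\rho_0$.

(b) We have $X\hat\theta=P_{\mathcal I}y=P_{\mathcal I}X\theta^*+P_{\mathcal I}\xi$. By Pythagoras' theorem,

$$
\|X\hat\theta-X\theta^*\|_n^2=B(\mathcal I)+\|P_{\mathcal I}\xi\|_n^2. \tag{6}
$$

Lemma 2 holds for all subsets simultaneously, so it applies to $J=\mathcal I$.

(c) If $\mathcal I$ is empty, the last term of (6) is zero. Otherwise take $\delta=(2d)^{-2}$ in (b), and use $\log(e/\delta)\le3\log(2d)\le3|\mathcal I|\log(2d)$. Finally, $R(\mathcal I)\ge1872\,\sigma_q^2|\mathcal I|\log(2d)/n$. $\square$

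*Proof of Corollary 1.* By (a), the vector $\theta^*_{\tilde\rho_0}$ is supported on $\mathcal I$. Hence

$$
B(\mathcal I)\le\|X\theta^*_{\rho\setminus\tilde\rho_0}\|_n^2\le\Lambda_{\max}(|\rho|)\|\theta^*_{\rho\setminus\tilde\rho_0}\|_2^2.
$$

Apply (c) and $|\mathcal I|\le2\rho_0$. The last assertion follows from (4). $\square$

### B.3 The counterexample

*Proof of Proposition 1.* Write $s^j$ for the $j$th coordinate of a state. Take the state space $\{1\}\times\{\pm1\}^{d-1}$, a uniform initial state, a single action, and $\phi(s)=s$. At each transition, set $(s')^2=s^3$ and draw $(s')^3,\dots,(s')^d$ as independent uniform signs. The transition law

$$
P(s'\mid s)=2^{1-d}\big(s^1+(s')^2s^3\big)
$$

is linear in $\phi(s)$ and time-homogeneous. Let rewards have independent $N(0,\sigma^2)$ noise and coefficient

$$
\beta=(1,\ 1,\ \lambda\sigma,\ 0,\dots,0).
$$

With $\rho=\{1,2,3\}$, Assumptions 1 and 2 hold, and the two blocks of the next state are conditionally independent.

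At the first of the two timesteps, the continuation value is $v(s')=\beta\cdot s'$, whose conditional mean is $1+s^3$. Hence

$$
\theta^*=(1+\gamma,\ 1,\ \gamma+\lambda\sigma,\ 0,\dots,0).
$$

The target noise is the reward noise plus $\gamma\lambda\sigma$ times an independent sign. For large $n$ we may therefore take $\sigma_q^2=2\sigma^2$, so $R(\mathcal I)\le R([d])=O(1/n)$. For large $n$ we also have $\tilde\rho_0=\{1,2\}$, $\rho_0=3$ and $\Lambda=0$.

By the law of large numbers, $G=X^\top X/n$ converges in probability to the identity. So with probability $1-o(1)$, $G$ is invertible and every absolute row sum of $G^{-1}$ is at most $2$. Then $G\succeq\mathrm{Id}/2$, and Assumption 3 holds with $K=\sqrt2$, indeed for every sparsity level and cone constant. This gives $D_1=9b\le C$ and $D_0=6\sqrt2\,b$. Assumption 4 holds for large $n$ because $\lambda\to0$.

If $\mathcal E_\alpha$ also occurs, stationarity gives $\|G(\hat\beta-\beta)\|_\infty\le\tfrac32\lambda_n$. Therefore

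$$
|\hat\beta_3|\le\lambda\sigma+3\lambda_n=(1+3b)\lambda\sigma<\tau_0 .
$$

Thus $3\notin\mathcal I$ and $\hat\theta_3=0$. It follows that

$$
\|X\hat\theta-X\theta^*\|_n^2\ge\tfrac12\|\hat\theta-\theta^*\|_2^2\ge\tfrac12(\gamma+\lambda\sigma)^2\ge\gamma^2/2.\qquad\square
$$
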